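\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}

\newcommand{\stitle}[1]{\vspace{0.8ex}\noindent\textbf{#1}}
\newcommand{\eps}{\epsilon}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Lp}[1]{\mathsf{L}^{#1}}
\newcommand{\one}[1]{\mathbf{1}_{#1}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\im}{\mathrm{i}}
\newcommand{\eop}{\hspace*{\fill}$\Box$\par}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}

\begin{document}

\title{The Curse of Dimensionality for Range Counting\\ under Metric-based Local Differential Privacy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Metric-based local differential privacy (Metric-LDP, or $E$-LDP) protects two private values according to their distance. Xiang, Ding, He and Zhou showed that, under the $\Lp1$ metric, range queries on $[m]^D$ can be answered with an error that does not depend on $m$. Their error is exponential in $D$, which leaves open how much of the cost of dimensionality a metric relaxation can remove.

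We answer this question for single-round mechanisms. For every $\Lp p$ metric with $1\le p<\infty$, every privacy budget and every domain size, we determine the required number of data owners up to a constant factor in the exponent. At constant budget and accuracy it is $\exp(\Theta(D^{1/3}))$ for $\Lp1$, and $\exp(\Theta(D^{(4p-3)/(6p-3)}))$ for $1\le p\le 3/2$. For $p>3/2$, which includes geo-indistinguishability, and $m$ polynomial in $D$, the exponent has the same order as under ordinary LDP. The lower bounds hold for arbitrary joint encodings of the attributes. They rest on a new inequality for the complex noise operator applied to random marginals of a distribution.
\end{abstract}

\section{Introduction}

Under local differential privacy (LDP), each data owner randomizes her record before anyone else sees it. This removes the need to trust the data collector, but accurate analytics then requires many owners. Multi-dimensional range counting is a basic example. Its error under the standard LDP mechanisms grows with the size $m$ of each attribute's domain, and exponentially with the number $D$ of attributes \cite{CKS,Wang}.

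Metric-LDP \cite{Alvim,Andres,Chatz} offers a way out. It keeps nearby records hard to tell apart and lets distant records be told apart more easily. Xiang, Ding, He and Zhou \cite{XDHZ} asked what this relaxation provably buys for large domains and high dimensions. They showed that the $\Lp1$ metric eliminates the dependence on $m$, and they handled $\Lp p$ metrics by comparing norms. Their mechanism still needs $\exp(\Theta(D))$ owners.

There is reason to hope for much more. An $\Lp1$-private report can carry $\Omega(D)$ bits about its owner, whereas an LDP report carries $O(1)$ bits. Lower bounds for LDP rely on the second fact, so they do not exclude a Metric-LDP mechanism that needs only $\mathrm{poly}(D)$ owners.

In this paper, we find the true cost of dimensionality under every $\Lp p$ metric with finite $p$. We give mechanisms that need a subexponential number of owners, and we prove that no single-round mechanism improves their exponent by more than a constant factor.

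\subsection{Preliminaries}

The domain is $\mathcal X=[m]^D$, and $x_i$ denotes the $i$th coordinate of $x\in\mathcal X$.

\begin{definition}[Metric-LDP \cite{Alvim,Andres}]
Let $E$ be a metric on $\mathcal X$. A randomized algorithm $\cA$ is $E$-LDP if $\Pr[\cA(x)\in Y]\le e^{E(x,x')}\Pr[\cA(x')\in Y]$ for all $x,x'\in\mathcal X$ and all measurable sets $Y$.
\end{definition}

Ordinary $\eps$-LDP is the case $E(x,x')=\eps\one{x\ne x'}$. We mainly study the weaker requirements given by $E_{\Lp p}(x,x')=\eps\|x-x'\|_p$.

\stitle{Mechanisms.}
In a \emph{single-round mechanism}, each of $n$ owners applies an $E$-LDP encoding algorithm to her value, independently of the others, and the collector post-processes the reports. Encoders may differ between owners. They may also depend on public coins, provided they are $E$-LDP for every value of the coins. Estimators may be biased and nonlinear, and there is no limit on computation or communication.

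\subsection{Problem Statement and Our Main Results}

A range is a set $R=[l_1,r_1]\times\dots\times[l_D,r_D]$, and $c(R)$ is the number of owners whose value lies in $R$. As in \cite{XDHZ}, we measure the expected squared error per query. A mechanism is \emph{$\alpha$-accurate} if
\[
\Ex\,(\hat c(R)-c(R))^2\le(\alpha n)^2\qquad\text{for every dataset and every range }R.
\]
Let $n^*$ be the least $n$ for which an $\alpha$-accurate single-round mechanism exists. Throughout the paper,
\[
D\ge4,\qquad m\ge2,\qquad e^{-D}\le\alpha\le1/10,\qquad L=\ln(1/\alpha).
\]
We determine $\ln(n^*/\alpha)$ up to a constant factor. Dividing by $\alpha$ lets us ignore factors polynomial in $1/\alpha$.

For $E_{\Lp p}$, the answer is governed by the quantities
\begin{equation}\label{eq:IK}
I=(\eps^{2p}D)^{\frac1{2p-1}},\qquad K=\eps^{\frac p{p-1}},\qquad \eta=\frac{\sqrt{DL}}{I}.
\end{equation}
For $p=1$ we put $K=0$ and $DL/K=\infty$. Informally, $I$ is the amount of information a report can carry about a random binary record, and $K$ is the number of coordinates it can reveal exactly. If $\eps\le D^{1-1/p}$, then $K\le I\le D$.

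\begin{theorem}[All $\Lp p$ metrics]\label{thm:main}
Let $1\le p<\infty$ and $0<\eps\le D^{1-1/p}$. Under $E_{\Lp p}$-LDP,
\[
\ln\frac{n^*}{\alpha}=\Theta\Big(\ln\big(1+\tfrac1\eps\big)+\Psi\Big),\qquad
\Psi=\begin{cases}
\sqrt{DL}\,\ln\ln\big(16\min\{m,\eta\}\big)&\text{if }\eta>1,\\[1ex]
\min\big\{(D^2L^2/I)^{1/3},\ DL/K\big\}&\text{if }\eta\le1.
\end{cases}
\]
The constant in the upper bound depends only on $p$. The constant in the lower bound is absolute.
\end{theorem}

For $p>1$, the dependence on $D$ has disappeared at the endpoint $\eps=D^{1-1/p}$, so $n^*\le\alpha^{-O(1)}$ for all larger budgets. For $p=1$ there is one more regime.

\begin{theorem}[$\Lp1$ metric, large budgets]\label{thm:l1}
For $\eps\ge1$, under $E_{\Lp1}$-LDP,
\[
\ln\frac{n^*}\alpha=\Theta\big(L+(DL^2e^{-\eps})^{1/3}\big).
\]
\end{theorem}

Table~\ref{tab} lists some cases. The following consequences are all for constant $\alpha$.

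\stitle{The $\Lp1$ metric.}
At any constant budget, $\exp(\Theta(D^{1/3}))$ owners are necessary and sufficient, for every $m$. The encoder of \cite{XDHZ} attains this once its estimator is replaced. Polynomially many owners suffice only if $\eps\ge\ln D-3\ln\ln D-O(1)$. At that budget, randomized response flips only polylogarithmically many of $D$ bits.

\stitle{A threshold at $p=3/2$.}
At constant budget, the power of $D$ in $\ln n^*$ rises from $1/3$ to $1/2$ as $p$ goes from $1$ to $3/2$. For $p>3/2$ and $m\le\mathrm{poly}(D)$, an ordinary $\eps$-LDP mechanism already attains the optimal order of $\ln n^*$ (Section~\ref{sec:analysis}).

\stitle{Geo-indistinguishability.}
For $p=2$, the exponent stays at $\Omega(\sqrt D)$ until $\eps$ reaches $D^{1/8}$. From there to $\eps=D^{2/7}$, it is optimal to send a weak signal about every coordinate. Beyond $D^{2/7}$, it is optimal to send about $\eps^2$ coordinates exactly.

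\begin{table}[ht]
\centering
\caption{Summary of the optimal number of owners ($\alpha$ is constant)}\label{tab}
\begin{tabular}{lll}
\toprule
Metric & Budget & Order of $\ln(n^*/\alpha)$\\
\midrule
$\Lp1$ & $D^{-1/4}\le\eps\le1$ & $(D/\eps^2)^{1/3}$\\
$\Lp1$ & $1\le\eps\le\ln D$ & $(De^{-\eps})^{1/3}$\\
$\Lp p$, $1\le p\le3/2$ & constant & $D^{(4p-3)/(6p-3)}$\\
$\Lp p$, $3/2<p<\infty$ & constant & $\sqrt D\,\ln\ln(16\min\{m,D\})$\\
$\Lp2$ & $D^{1/8}\le\eps\le D^{2/7}$ & $(D^5/\eps^4)^{1/9}$\\
$\Lp2$ & $D^{2/7}\le\eps\le D^{1/2}$ & $D/\eps^2$\\
\bottomrule
\end{tabular}
\end{table}

Sections~\ref{sec:l1} and~\ref{sec:lp} give the mechanisms, and Section~\ref{sec:lower} gives the lower bounds. Section~\ref{sec:ext} treats further metrics and separates pure from concentrated geo-privacy.

\section{Related Work: Privacy Notions and Techniques}

\stitle{Metric relaxations.}
Metric privacy originates in \cite{Chatz,Andres,Alvim}, and the closest work to ours is \cite{XDHZ}. Context-aware LDP \cite{Acharya} has been analyzed for distribution estimation, and per-attribute privacy \cite{GKMS} for several tasks in the central model. Recent work designs metric-private mechanisms by numerical optimization \cite{Qiu,LOQ}.

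\stitle{Ranges and marginals under LDP.}
Hierarchical mechanisms \cite{CKS,Wang} lose a factor $(\log m)^{O(D)}$. For $m=2$, range queries are marginals. Thaler, Ullman and Vadhan \cite{TUV} used approximating polynomials to release marginals. Edmonds, Nikolov and Ullman \cite{ENU} characterized single-round LDP by an approximate factorization norm, and proved a lower bound of $(D/w)^{\Omega(\sqrt w)}$ for $w$-way marginals. So the exponent $\sqrt D$ for ordinary LDP on the cube is due to these works. Their lower bound requires all pairs of records to be indistinguishable.

\stitle{Population recovery.}
Polyanskiy, Suresh and Wu \cite{PSW} and De, O'Donnell and Servedio \cite{DOS} found the cost of estimating the probability of a binary string through two \emph{fixed} channels. It is $\exp(\Theta((DL^2)^{1/3}))$ for independent bit flips at a constant rate, and $\exp(\Theta(L/\nu))$ in high dimension when each bit survives erasure with probability $\nu$. Their results already give the cube-root upper bounds for $p=1$ and $m=2$, and we use the erasure estimator of \cite{PSW} in Section~\ref{sec:exact}. Their lower bounds use the product form of the channel. Ours must hold for a channel chosen by the mechanism designer, which may correlate the coordinates arbitrarily.

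\stitle{Tools.}
We use the approximate degree of OR due to Buhrman, Cleve, de Wolf and Zalka \cite{BCWZ,deWolf}, and our polynomial follows their small-error search algorithm. Moment-matching priors appear in \cite{DOS}. Hiding a dual polynomial on random coordinates with a random shift is the idea of Sherstov's pattern matrix method \cite{Sherstov}. McGregor et al.\ \cite{MMPRTV} observed that bitwise privacy leaves each input bit unpredictable given the others. Samorodnitsky \cite{Sam} compares smoothing by noise with random marginals; our Theorem~\ref{thm:noise} concerns complex noise rates, which can amplify. Section~\ref{sec:env} adapts the rejection sampling used for ordinary LDP in \cite{BNS}. The harmonic weights in Proposition~\ref{prop:cyclic} come from the classical Hilbert matrix argument for threshold queries.

\section{Polynomial Estimators and the $\Lp1$ Metric}\label{sec:l1}

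\subsection{A Generic Estimator}

Fix a range $R$ and a value $x$, and let $v_i=\one{x_i\notin[l_i,r_i]}$. Then $x\in R$ exactly when $v=0$. Suppose a report provides independent unbiased estimates $Z_i$ of the bits $v_i$. The product $\prod_i(1-Z_i)$ is unbiased for $\one{x\in R}$, but its variance can be exponential in $D$. A small bias removes most of this variance.

\begin{lemma}\label{lem:dec}
There is a multilinear polynomial $g$, depending only on $D$ and $\alpha$, with the following property. If $v\in\{0,1\}^D$ and $Z_1,\dots,Z_D$ are independent real random variables with $\Ex Z_i=v_i$ and $\mathrm{Var}\,Z_i\le\sigma^2$, then
\[
|\Ex g(Z)-\one{v=0}|\le\alpha/4\qquad\text{and}\qquad\Ex g(Z)^2\le V.
\]
Here $V=V(D,\alpha,\sigma)\ge1$ satisfies
\[
\ln V=O\Big(\min\Big\{(D\sigma^2L^2)^{1/3},\ \sqrt{DL}\,\ln\big(2+\sigma^2\sqrt{L/D}\big)\Big\}\Big).
\]
\end{lemma}

The proof is in Appendix~\ref{app:dec}.

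\subsection{Range Queries under $E_{\Lp1}$-LDP}\label{sec:l1alg}

\stitle{Encoding algorithm.}
We use the $E_{\Lp1}$-LDP encoder of \cite{XDHZ}. For $i\in[D]$ and $k\in[m]$, let $b_i[k]=1$ if $k\ge x_i$ and $b_i[k]=-1$ otherwise. The owner flips each sign independently with probability $1/(1+e^\eps)$ and reports the results $y_i[k]$.

\stitle{Range query estimation.}
Put $\hat b_i[k]=\coth(\eps/2)\,y_i[k]$, $\hat b_i[0]=-1$, and
\[
Z_i=1-\tfrac12\big(\hat b_i[r_i]-\hat b_i[l_i-1]\big).
\]
The $Z_i$ are independent, with mean $v_i$ and variance at most $\sigma^2=1/(2\sinh^2(\eps/2))$. The collector sums $g(Z)$ over the owners. By Lemma~\ref{lem:dec}, the expected squared error is at most $(\alpha n/4)^2+nV$, so $n=\lceil2V/\alpha^2\rceil$ suffices. For $\eps\ge1$ we have $\sigma^2=O(e^{-\eps})$, which proves the upper bound in Theorem~\ref{thm:l1}.

\stitle{Comparison to the existing estimator.}
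If all $l_i>1$, the estimator of \cite{XDHZ} is the sum over owners of $\prod_i(1-Z_i)$. An owner inside $R$ contributes variance exactly $(1+\sigma^2)^D-1$. This corrects \cite[Theorem 3]{XDHZ}, whose proof adds the variances of correlated terms. The bound stated there decreases with $D$ when $\coth^2(\eps/2)<2$, which would contradict Theorem~\ref{thm:l1}. The independence of $m$ proved there is unaffected.

\section{Range Queries under $\Lp p$ Metrics}\label{sec:lp}

Comparing $\Lp p$ with $\Lp1$ divides the budget by $D^{1-1/p}$, and this loses too much. We instead start from channels that need not be private, and repair them. In this section $\eps\le D^{1-1/p}$, and constants may depend on $p$.

\subsection{From Envelopes to Private Encoders}\label{sec:env}

\begin{lemma}\label{lem:env}
Let $E$ be a metric with $E(x,x')\ge\eps$ for $x\ne x'$. Let $q_x$, $x\in\mathcal X$, be probability densities with respect to a common measure. Suppose that for each range $R$ there is a function $g_R$ with
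\[
\Big|\int g_Rq_x-\one{x\in R}\Big|\le\frac\alpha4,\qquad\int g_R^2q_x\le V\qquad\text{for all }x,
\]
where $V\ge1$. Suppose also that functions $\Phi_x\ge0$, called an envelope, satisfy for all $x,x'$
\[
\text{(i) }\ \Phi_x\le e^{E(x,x')/2}\Phi_{x'},\qquad
\text{(ii) }\int\Phi_x\le W,\qquad
\text{(iii) }\int(q_x-\Phi_x)_+\le\frac{\alpha^2}{16V}.
\]
Then, under $E$-LDP, $n^*=O\big(W^2V^2\alpha^{-4}(1+1/\eps)^2\big)$.
\end{lemma}

\begin{proof}
Let $\tau=\tanh(\eps/4)$ and $\tilde q_x=\min\{q_x,\Phi_x\}$. The owner reports a pair $(y,b)$, with $b\in\{\pm1\}$, with density
\[
\frac{\Phi_x(y)+b\,\tau\,\tilde q_x(y)}{4W}.
\]
These outputs have total probability $a_x=\int\Phi_x/(2W)\le1/2$. With the remaining probability she reports $\bot$.

For $x\ne x'$, the likelihood ratio of $(y,b)$ is at most $\frac{1+\tau}{1-\tau}e^{E(x,x')/2}\le e^{E(x,x')}$. The likelihood ratio of $\bot$ is
\[
1+\frac{a_{x'}-a_x}{1-a_{x'}}\le1+2a_x\big(e^{E(x,x')/2}-1\big)\le e^{E(x,x')/2}.
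\]
So the encoder is $E$-LDP.

Let $\bar g_R$ be $g_R$ clipped to $[-G,G]$, where $G=2V/\alpha$. The collector adds $2Wb\,\bar g_R(y)/\tau$ for each report $(y,b)$, and $0$ for $\bot$. The mean of one term is $\int\bar g_R\tilde q_x$. Clipping changes the mean by at most $\alpha/8$, because $(|t|-G)_+\le t^2/(4G)$. Replacing $q_x$ by $\tilde q_x$ changes it by at most $\alpha/8$, by (iii). Hence the expected squared error is at most $(\alpha n/2)^2+n(2WG/\tau)^2$.
\end{proof}

\subsection{Sending a Weak Signal about Every Dimension}\label{sec:weak}

Let $J=\lceil\log_2m\rceil$ and $M=2^J$, and regard $[m]$ as a subset of $\mathbb Z_M$. Split the nonzero frequencies $k\in(-M/2,M/2]$ into the bands
\[
\cF_j=\{k:\ 2^{-j-1}M<|k|\le2^{-j}M\},\qquad j=1,\dots,J.
\]
For a set $\cF$ of frequencies let $H_\cF=\sum_{k\in\cF}1/|k|$, so that $H_{\cF_j}\le2$. The channel has two parameters, a real number $0<B\le D/4$ and an integer $0\le j_0\le J$. Put $\lambda=\sqrt{B/D}\le1/2$.

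\stitle{The channel.}
A \emph{probe} of $x_i$ on $\cF$ is a random pair $(k,\vartheta)$. The frequency $k\in\cF$ is drawn with probability $1/(|k|H_\cF)$. The angle $\vartheta\in[0,2\pi)$ is then drawn with density
\[
\frac{1+\lambda\cos(\vartheta-2\pi kx_i/M)}{2\pi}.
\]
The output consists of independent probes, arranged in blocks.
\begin{itemize}
\item Block $0$ has one probe of each coordinate on $\cF_1\cup\dots\cup\cF_{j_0}$. It is omitted if $j_0=0$.
\item Block $s$, for $1\le s\le J-j_0$, has $s^2$ probes of each coordinate on $\cF_{j_0+s}$.
\end{itemize}

\stitle{Range query estimation.}
Expand $\one{t\notin[l_i,r_i]}=\sum_k\hat v_i(k)e^{2\pi\im kt/M}$ on $\mathbb Z_M$. Summing a geometric series gives $|\hat v_i(k)|\le1/(2|k|)$ for $k\ne0$. A probe satisfies $\Ex[e^{\im\vartheta}\mid k]=\frac\lambda2e^{2\pi\im kx_i/M}$. Therefore
\[
\frac{2|k|H_\cF}{\lambda}\,\mathrm{Re}\big(\hat v_i(k)e^{\im\vartheta}\big)
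\]
has mean $\mathrm{Re}\sum_{k\in\cF}\hat v_i(k)e^{2\pi\im kx_i/M}$ and absolute value at most $H_\cF/\lambda$. For each coordinate, average these values within each block, sum over the blocks, and add $\hat v_i(0)$. This gives independent unbiased estimates $Z_i$ of $v_i$, with variance at most
\begin{equation}\label{eq:sigma}
\sigma^2=4(j_0^2+2)D/B.
\end{equation}
We take $g_R=g(Z)$, with $g$ and $V$ from Lemma~\ref{lem:dec}.

\stitle{The envelope.}
As reference measure we use the output distribution with $\lambda$ replaced by $0$. Then $q_x=\exp(\sum_s\ell_s(x))$, where $\ell_s(x)$ is the sum of $\ln(1+\lambda\cos(\vartheta-2\pi kx_i/M))$ over the probes of block $s$. Set
\[
\Lambda=B+\ln(48V/\alpha^2).
\]
For $s\ge1$, let $\bar\ell_s(x)$ be $\ell_s(x)$ clipped to $[-s^2\Lambda,s^2\Lambda]$. If block $0$ is present, let $\bar\ell_0(x)=\Lambda$. The envelope is $\Phi_x=\exp(\sum_s\bar\ell_s(x))$.

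\subsection{Analysis of Algorithm}\label{sec:analysis}

After clipping, the privacy loss of a block grows linearly in $\|x-x'\|_1$ and then stops growing. Such a function fits under the concave curve $\eps\|x-x'\|_1^{1/p}$ with a much larger slope than a linear function does. The largest possible $B$ turns out to be of order $I$.

\begin{proposition}\label{prop:weak}
For suitable $B$ and $j_0$, this construction shows that under $E_{\Lp p}$-LDP,
\[
\ln\frac{n^*}\alpha=O\big(\ln(1+1/\eps)\big)+
\begin{cases}
O\big(\sqrt{DL}\,\ln\ln(16\min\{m,\eta\})\big)&\text{if }\eta>1,\\
O\big((D^2L^2/I)^{1/3}\big)&\text{if }\eta\le1.
\end{cases}
\]
Under ordinary $\eps$-LDP, it gives $\ln(n^*/\alpha)=O\big(\ln(1+1/\eps)+\sqrt{DL}\ln\ln(16m)\big)$.
\end{proposition}

The proof is in Appendix~\ref{app:weak}.

\subsection{Sending a Few Dimensions Exactly}\label{sec:exact}

When $p>1$ and the budget is large, a different channel is better. It keeps each coordinate independently with probability $k/(2D)$, for an integer $k=\Theta(K)$, and outputs the kept set $S$ together with $y=x_S$. Its envelope is proportional to $\exp(-\eps\|y-x_S\|_p/2)$ on $y\in\mathbb Z^S$. This function has bounded sum as long as $|S|\le k$.

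\begin{proposition}\label{prop:exact}
For $p>1$ there is a constant $C$ such that, if $C\sqrt{DL}\le K\le D$, then $\ln(n^*/\alpha)=O(DL/K)$ under $E_{\Lp p}$-LDP.
\end{proposition}

The proof is in Appendix~\ref{app:exact}. If $\eta\le1$ and $K<C\sqrt{DL}$, then $(D^2L^2/I)^{1/3}\le\sqrt{DL}\le C\cdot DL/K$. So Propositions~\ref{prop:weak} and~\ref{prop:exact} together prove the upper bound in Theorem~\ref{thm:main}.

\section{Lower Bounds for All Mechanisms}\label{sec:lower}

All constants in this section are absolute. Expectations over finite sets are uniform, $S$ denotes a uniformly random set of coordinates, and $d_H$ is the Hamming distance.

\subsection{A Generic Reduction}

A \emph{gadget} consists of a finite set $\Omega$, a map $\iota:\Omega^N\to[m]^D$, and, for each $w\in\Omega$, two distributions $\mu_w^0,\mu_w^1$ on $\Omega$ with disjoint supports. We require that for all $S\subseteq[N]$ and $w\in\Omega^N$ there is a range $R_{S,w}$ such that
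\[
\iota(\xi)\in R_{S,w}\iff\xi_i\in\mathrm{supp}\,\mu^0_{w_i}\ \text{ for all }i\in S.
\]
A function $\phi>0$ on $\Omega^N$ is \emph{admissible} if $\Ex\phi=1$ and $\phi(\xi)\le e^{E(\iota(\xi),\iota(\xi'))}\phi(\xi')$ for all $\xi,\xi'$. The posterior density of a uniform $\xi$, given a private report of $\iota(\xi)$, is admissible.

For $z\in\mathbb C$, let $G^\phi_{S,w}(z)$ be the integral of $\phi$ against the product measure whose $i$th factor is
\[
(1-z)\mu^0_{w_i}+z\mu^1_{w_i}\ \text{ if }i\in S,\qquad\text{uniform if }i\notin S.
\]
For $z\in[0,1]$, this measure describes an owner who violates each constraint of $R_{S,w}$ with probability $z$. The next lemma says that range counting is hard if $G$ grows slowly when $z$ leaves the real line.

\begin{lemma}\label{lem:red}
Suppose that $\Ex_{S,w}|G^\phi_{S,w}(z)|\le e^F$ for every admissible $\phi$ and every $z$ with $|z|=r$. Let $T$ be an integer with $1\le T\le N/2$ and $q:=2T/(Nr)\le1/2$. Then, for an absolute constant $c_0>0$,
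\[
\ln(n^*/\alpha)\ge c_0\min\{T,\sqrt{TL}\}\,\ln(1/q)-F.
\]
\end{lemma}

The proof is in Appendix~\ref{app:red}. The quantity $I$ enters through concentration of measure.

\begin{lemma}\label{lem:info}
Let $A>0$, and let $\phi>0$ on $\Omega^N$ satisfy $\Ex\phi=1$ and $|\ln\phi(\xi)-\ln\phi(\xi')|\le A+\sqrt{A/N}\,d_H(\xi,\xi')$. Then $\ln\Ex\phi^2\le3A$.
\end{lemma}

\begin{proof}
Let $f(\xi)=\min_{\xi'}\{\ln\phi(\xi')+\sqrt{A/N}\,d_H(\xi,\xi')\}$. Then $f\le\ln\phi\le f+A$, and $f$ is $\sqrt{A/N}$-Lipschitz. By Jensen's inequality, $\Ex f\le0$. The bounded differences inequality gives $\Ex e^{2(f-\Ex f)}\le e^{A/2}$. Hence $\Ex\phi^2\le e^{2A+A/2}$.
\end{proof}

If $A=(b^{2p}N)^{1/(2p-1)}$, then for all $t\ge0$,
\begin{equation}\label{eq:tangent}
b\,t^{1/p}=A^{1-1/p}\big(t\sqrt{A/N}\big)^{1/p}\le A+t\sqrt{A/N}.
\end{equation}

\subsection{A Noise Inequality for Random Marginals}

The \emph{binary gadget} has $N=D$ and $\Omega=\{\pm1\}$, identified with $\{1,2\}\subseteq[m]$. The distributions $\mu_w^0$ and $\mu_w^1$ are the point masses at $w$ and $-w$. Define
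\[
(\cN_{z,i}u)(w)=(1-z)u(w)+z\,u(w^{\oplus i}),\qquad\cN_z=\cN_{z,1}\cdots\cN_{z,D},
\]
where $w^{\oplus i}$ is $w$ with coordinate $i$ flipped. Let $\phi_S$ be the average of $\phi$ over the coordinates outside $S$. Then $G^\phi_{S,w}(z)=(\cN_z\phi_S)(w)$.

Call a positive function \emph{$\Gamma$-balanced} if flipping one coordinate changes it by a factor of at most $\Gamma$. The following inequality is our main tool.

\begin{theorem}\label{thm:noise}
Let $\phi,\psi>0$ on $\{\pm1\}^D$ satisfy $\Ex\phi=1$, $\Ex\psi\le1$ and $\phi\le e^K\psi$ for some $K\ge0$, and let $\psi$ be $3$-balanced. Let $z\in\mathbb C$ and $|z|\le r$.
\begin{enumerate}
\item[(a)] If $\phi$ is $\Gamma$-balanced and $\Gamma r^2\le2^{-12}$, then
\[
\ln\Ex_{S,w}|(\cN_z\phi_S)(w)|\le2^9r^2\big(\ln\Ex\phi^2+\Gamma K\big).
\]
\item[(b)] If $0<r\le2^{-16}$, then, with no balance assumption on $\phi$,
\[
\ln\Ex_{S,w}|(\cN_z\phi_S)(w)|\le2^{13}\big(r^2\ln\Ex\phi^2+rK\big).
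\]
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:noise}. The two terms in (b) correspond to the two channels of Section~\ref{sec:lp}: weak signals cause growth of order $r^2$, and exactly revealed coordinates cause growth of order $r$. The theorem says that correlations between coordinates cause nothing faster.

The proof follows a weighted second moment through the coordinates, one at a time. Complex noise increases this moment, and averaging over a coordinate decreases it. We choose the weight so that the decrease always pays for the increase.

\subsection{The Bounds}

\begin{proposition}\label{prop:binary}
\begin{enumerate}
\item[(a)] Let $I>0$ and $K\ge0$. Suppose that $E(x,x')\le\min\{I+t\sqrt{I/D},\,K+t\}$ whenever $x,x'\in\{1,2\}^D$ differ in $t$ coordinates. Then, under $E$-LDP,
\[
\ln(n^*/\alpha)=\Omega\big(\min\{\sqrt{DL},\ (D^2L^2/I)^{1/3},\ DL/K\}\big).
\]
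\item[(b)] Under $E_{\Lp1}$-LDP with $\eps\ge1$, we have $\ln(n^*/\alpha)=\Omega\big((DL^2e^{-\eps})^{1/3}\big)$.
\end{enumerate}
\end{proposition}

\begin{proposition}\label{prop:cyclic}
Under $E_{\Lp p}$-LDP, if $\min\{m,\eta\}$ exceeds a sufficiently large absolute constant, then
\[
\ln(n^*/\alpha)=\Omega\big(\sqrt{DL}\,\ln\ln\min\{m,\eta\}\big).
\]
\end{proposition}

The proofs are in Appendices~\ref{app:binary} and~\ref{app:cyclic}.

\begin{proof}[Proof of the lower bounds in Theorems~\ref{thm:main} and~\ref{thm:l1}]
We always have $\ln(n^*/\alpha)\ge L$. So Proposition~\ref{prop:binary}(b) gives Theorem~\ref{thm:l1}.

For Theorem~\ref{thm:main}, the hypothesis of Proposition~\ref{prop:binary}(a) holds with $I$ and $K$ from \eqref{eq:IK}. The first bound is \eqref{eq:tangent}. The second is $\eps t^{1/p}=K^{1-1/p}t^{1/p}\le K+t$ for $p>1$, and $\eps t\le t$ for $p=1$. If $\eta\le1$, the proposition gives $\Omega(\Psi)$. If $\eta>1$, it gives $\Omega(\sqrt{DL})$, because $K\le I$. This is $\Omega(\Psi)$ when $\min\{m,\eta\}$ is bounded, and Proposition~\ref{prop:cyclic} covers the other case.

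It remains to get the term $\ln(1+1/\eps)$. Let all owners hold $x$, or let all hold $x'$, where $\|x-x'\|_p=1$, and take $R=\{x\}$. The means of $\hat c(R)/n$, clipped to $[0,1]$, differ by at least $1-2\alpha$. The transcripts have total variation distance at most $n\eps$. So $n^*\ge\max\{1,0.8/\eps\}$, and $n^*/\alpha\ge1+1/\eps$.
\end{proof}

\section{Extension and Application}\label{sec:ext}

\subsection{Other Metrics on Binary Attributes}

For binary attributes, the argument does not depend on the particular shape of $\Lp p$. Let $h:(0,\infty)\to(0,\infty)$ be concave and nondecreasing, with $h(1)\le1$, and let $E(x,x')=h(d_H(x,x'))$ for $x\ne x'$. For example, $h(t)=\min\{\eps_0t,\eps_1\}$ imposes a per-attribute budget $\eps_0\le1$ and a per-person budget $\eps_1$.

\begin{theorem}\label{thm:concave}
Let $m=2$, and let $I$ be the unique positive solution of $I=h(\sqrt{ID})$. Under $E$-LDP, with absolute constants,
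\[
\ln\frac{n^*}\alpha=\Theta\Big(\ln\big(1+\tfrac1{h(1)}\big)+\min\big\{\sqrt{DL},\ (D^2L^2/I)^{1/3}\big\}\Big).
\]
\end{theorem}

The proof is in Appendix~\ref{app:concave}. In the example, $I=\min\{\eps_0^2D,\eps_1\}$. So raising the per-person budget does not change the order of the exponent until $\eps_1$ exceeds $\sqrt{DL}$.

\subsection{Application: Pure versus Concentrated Geo-privacy}

An encoder satisfies \emph{$\rho$-concentrated geo-privacy} \cite{LY} if, for all $x,x'$ and $a>1$, the R\'enyi divergence of order $a$ between $\cA(x)$ and $\cA(x')$ is at most $a\rho\|x-x'\|_2^2$. The encoder of Section~\ref{sec:l1alg} treats the coordinates independently, and its log-likelihood ratio on coordinate $i$ is at most $\eps|x_i-x_i'|$ in absolute value. A log-likelihood ratio bounded by $u$ gives R\'enyi divergence at most $au^2/2$ \cite{BS}. So this encoder satisfies $(\eps^2/2)$-concentrated geo-privacy.

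For constant $\rho$ and $\alpha$, range counting therefore needs only $\exp(O(D^{1/3}))$ owners. Under pure geo-indistinguishability, Theorem~\ref{thm:main} requires $\exp(\Omega(\sqrt D))$ owners for every $\eps\le D^{1/8}$. The two notions are thus separated superpolynomially. By contrast, for ordinary single-round LDP, approximate privacy gives essentially no advantage over pure privacy \cite{BNS}.

\section{Conclusion}

We determined, up to a constant factor in the exponent, how many owners single-round range counting needs under each $\Lp p$ metric with finite $p$. At constant budget, no such metric removes the curse of dimensionality, and only $p<3/2$ lowers the power of $D$ in the exponent. Our lower bounds do not cover interactive protocols, and we have not optimized the running time or report size of the encoders in Section~\ref{sec:lp}. Both questions remain for future work.

\appendix

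\section{Missing Proofs}

\subsection{Proof for Lemma~\ref{lem:dec}}\label{app:dec}

We first construct a polynomial $P$ of degree at most $d=\lfloor10\sqrt{DL}\rfloor$ such that
\[
P(0)=1,\qquad|P|\le1\text{ on }[0,D],\qquad|P(t)|\le\alpha/4\text{ for }t=1,\dots,D.
\]
Let $\mathsf T_k$ and $\mathsf U_k$ be the Chebyshev polynomials of the first and second kind. Put $b=\min\{D,\lceil\ln(4/\alpha)\rceil\}$, so that $b\le2.1L$. For $1\le j\le b$, define
\[
d_j=\Big\lceil\frac\pi2\sqrt{D/j}\Big\rceil,\qquad
P_j(t)=\mathsf T_{d_j}\Big(1-\frac tj\Big(1-\cos\frac\pi{2d_j}\Big)\Big).
\]
Since $1-\cos(\pi/(2d_j))\le j/(2D)$, we have $|P_j|\le1$ on $[0,D]$. Also $P_j(0)=1$ and $P_j(j)=0$.

Next let $k=\lceil e\sqrt{D/b}\rceil$ and $U(t)=\mathsf U_{k-1}(1-t/D)/k$. With $\cos\vartheta=1-t/D$, we have $U(t)=\sin(k\vartheta)/(k\sin\vartheta)$, and $\sin^2\vartheta\ge t/D$ on $[0,D]$. Thus $U(0)=1$, $|U|\le1$ on $[0,D]$, and $|U|\le1/e$ on $[b,D]$. The polynomial $P=U^b\prod_{j\le b}P_j$ has the three properties. Its degree is at most $(e+\pi+1)\sqrt{Db}\le10\sqrt{DL}$.

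Let $g$ be the multilinear polynomial with $g(v)=P(\sum_iv_i)$ on $\{0,1\}^D$. By independence, $\Ex g(Z)=g(v)$, which gives the bias bound.

For a set $A$ of $j$ coordinates, the mixed derivative $\partial_Ag(v)$ is a $j$th finite difference of $P$ with nodes in $[0,D]$. So it equals $P^{(j)}(t)$ for some $t\in[0,D]$, and it vanishes if $j>d$. V.~A.~Markov's inequality \cite{BE}, rescaled to $[0,D]$, gives for $1\le j\le d$
\[
\max_{[0,D]}|P^{(j)}|\le\Big(\frac2D\Big)^j\,\frac{d^2(d^2-1^2)\cdots(d^2-(j-1)^2)}{1\cdot3\cdots(2j-1)}\le\frac{(2d^2/D)^j}{j!}.
\]
The terms of the expansion $g(Z)=\sum_A\partial_Ag(v)\prod_{i\in A}(Z_i-v_i)$ are orthogonal. With $X=(4\sigma^2d^4/D)^{1/3}$, we get
\[
\Ex g(Z)^2\le\sum_{j=0}^d\frac{(D\sigma^2)^j}{j!}\cdot\frac{(2d^2/D)^{2j}}{j!^2}
=\sum_{j=0}^d\Big(\frac{X^j}{j!}\Big)^3\le\Big(\sum_{j=0}^d\frac{X^j}{j!}\Big)^3=:V.
\]
The last sum is at most $e^X$, and also at most $e^d\max\{1,X/d\}^d$. Finally, $X=O((D\sigma^2L^2)^{1/3})$ and $(X/d)^3\le40\sigma^2\sqrt{L/D}$.
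\eop

\subsection{Proof for Proposition~\ref{prop:weak}}\label{app:weak}

We check the conditions of Lemma~\ref{lem:env}. Let $u=\alpha^2/(48V)$. Block $s$ has $a_s$ probes per coordinate, where $a_0=1$ and $a_s=s^2$ for $s\ge1$.

\stitle{Condition (iii).}
Under $q_x$ we have $\Ex e^{\ell_s(x)}=(1+\lambda^2/2)^{a_sD}\le e^{a_sB}$. By Markov's inequality, $\ell_s(x)>a_s\Lambda$ has probability at most $u^{a_s}$. If this happens for no block, then $q_x\le\Phi_x$. Hence $\int(q_x-\Phi_x)_+\le\sum_su^{a_s}\le3u=\alpha^2/(16V)$.

\stitle{Condition (ii).}
Under the reference measure the blocks are independent and $\Ex e^{\ell_s(x)}=1$. For $s\ge1$ we have $e^{\bar\ell_s(x)}\le e^{\ell_s(x)}+u^{s^2}$, and $\prod_{s\ge1}(1+u^{s^2})\le2$. So we may take $W=2$ if $j_0=0$, and $W=2e^\Lambda$ otherwise.

\stitle{Condition (i).}
The function $\ln(1+\lambda\cos t)$ is $2\lambda$-Lipschitz. So, for $s\ge1$ and every output,
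\begin{equation}\label{eq:clip}
|\bar\ell_s(x)-\bar\ell_s(x')|\le s^2\min\big\{4\pi\lambda\,2^{-j_0-s}\|x-x'\|_1,\ 2\Lambda\big\}.
\end{equation}
We now use three facts. First, $\min\{a,b\}\le a^{1/p}b^{1-1/p}$. Second, $\|x-x'\|_1\le\|x-x'\|_p^p$, because the entries are integers. Third, $\lambda^{1/p}B^{1-1/p}=\eps(B/I)^{1-1/(2p)}$, by \eqref{eq:IK}. Summing \eqref{eq:clip} over $s$ gives
\[
|\ln\Phi_x-\ln\Phi_{x'}|\le\gamma\,E_{\Lp p}(x,x'),\qquad
\gamma=C_p\,2^{-j_0/p}\Big(\frac BI\Big)^{1-\frac1{2p}}\Big(\frac\Lambda B\Big)^{1-\frac1p},
\]
where $C_p=4\pi\sum_{s\ge1}s^22^{-s/p}$. So (i) holds if $\gamma\le1/2$. It also holds, for every metric, if $j_0=J$, because $\Phi_x$ then does not depend on $x$.

\stitle{Parameters for small $\eta$.}
Take $j_0=0$ and $B=\delta I$, with $\delta=(4C_p)^{-2}$. Then $B\le D/4$. By \eqref{eq:sigma}, Lemma~\ref{lem:dec} and $BL\le D^2$,
\[
\ln(48V/\alpha^2)=O\big((D^2L^2/B)^{1/3}\big)=O\big(B\,(\eta/\delta)^{4/3}\big).
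\]
So there is a constant $\eta_0\in(0,1]$ such that $\Lambda\le2B$ whenever $\eta\le\eta_0$. In that case $\gamma\le2C_p\sqrt\delta=1/2$. Lemma~\ref{lem:env} with $W=2$ gives the claimed bound.

\stitle{Parameters for $\eta>\eta_0$.}
Take $B=\sqrt{DL}/4$. Then $\sigma^2\sqrt{L/D}=16(j_0^2+2)$, so Lemma~\ref{lem:dec} gives
\[
\ln V\le\Lambda=O\big(\sqrt{DL}\,\ln(2+j_0)\big),\qquad
\gamma=O\big(2^{-j_0/p}(1+\eta)\ln(2+j_0)\big).
\]
Let $j_0=\min\{J,\lceil C'\ln(2+\eta)\rceil\}$ for a large constant $C'$. Then $\gamma\le1/2$ or $j_0=J$. Lemma~\ref{lem:env} gives
\[
\ln(n^*/\alpha)=O\big(\ln(1+1/\eps)+\sqrt{DL}\,\ln(2+j_0)\big).
\]
For $\eta>1$ this is the claimed bound. For $\eta_0<\eta\le1$ it is too, because $j_0=O(1)$ and $(D^2L^2/I)^{1/3}=\eta^{1/3}\sqrt{DL}$. The same $B$ with $j_0=J$ gives the statement for $\eps$-LDP.
\eop

\subsection{Proof for Proposition~\ref{prop:exact}}\label{app:exact}

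We use the following result \cite[Proposition 9 and the duality in the proof of Theorem 4]{PSW}. For $0<\nu\le1/2$ and $0<\delta<1$, there is a function $f:\{0,\dots,D\}\to\mathbb R$ with $|f|\le\delta^{-1/\nu}$ and
\[
|\Ex f(\mathrm{Bin}(t,\nu))-\one{t=0}|\le\delta\qquad\text{for }t=0,\dots,D.
\]

Choose a constant $c\in(0,1]$ such that $\frac12(s/c)^{1-1/p}\ge\ln(8es)$ for all $s\ge1$. Let $k=\lfloor cK\rfloor$, $\nu=k/(2D)$ and $\delta=\alpha/4$. For large $C$ we have $k\ge cK/2$. Let $S$ contain each coordinate independently with probability $\nu$. On pairs $(S,y)$ with $y\in\mathbb Z^S$, define
\[
q_x(S,y)=\Pr[S]\,\one{y=x_S},\qquad
\Phi_x(S,y)=\Pr[S]\,\one{|S|\le k}\,e^{-\eps\|y-x_S\|_p/2}.
\]
Let $g_R(S,y)=f(|\{i\in S:y_i\notin[l_i,r_i]\}|)$. Its bias is at most $\alpha/4$, and we may take $V=(4/\alpha)^{2/\nu}=\exp(O(DL/K))$.

Condition (i) of Lemma~\ref{lem:env} is the triangle inequality. For (iii), the Chernoff bound gives $\Pr[|S|>k]\le e^{-k/6}$. This is at most $\alpha^2/(16V)$ when $K\ge C\sqrt{DL}$ and $C$ is large.

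For (ii), fix an integer $t\ge1$ and let $s=\max\{1,k/t\}$. At most $2^t\binom{k+t}t\le(4es)^t$ vectors $\xi\in\mathbb Z^k$ have $\|\xi\|_1=t$. Each has at most $\min\{t,k\}=k/s$ nonzero entries. By H\"older's inequality and $\eps=K^{1-1/p}$,
\[
\tfrac12\eps\|\xi\|_p\ge\tfrac12t\,(Ks/k)^{1-1/p}\ge t\ln(8es).
\]
Hence $\sum_{\xi\in\mathbb Z^k}e^{-\eps\|\xi\|_p/2}\le\sum_{t\ge0}2^{-t}=2$, and we may take $W=2$. Since $\eps\ge1$ and $L\le DL/K$, Lemma~\ref{lem:env} completes the proof.
\eop

\subsection{Proof for Lemma~\ref{lem:red}}\label{app:red}

Let $d\ge1$ be the least degree of a real polynomial that is within $2\alpha$ of $\one{t=0}$ on $\{0,\dots,T\}$. For error $\beta\in[2^{-T},1/3]$, this degree is $\Theta(\sqrt{T\ln(1/\beta)})$ \cite{BCWZ,deWolf}. By monotonicity in the error, $d\ge c_0\min\{T,\sqrt{TL}\}$.

By linear programming duality, some signed measure on $\{0,\dots,T\}$ of total variation norm $1$ annihilates all polynomials of degree less than $d$ and has mass more than $2\alpha$ at $0$. Doubling its positive and negative parts gives probability distributions $\nu_+$ and $\nu_-$. They have equal moments of every order less than $d$, and $\nu_+(0)-\nu_-(0)>4\alpha$.

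\stitle{The hard distributions.}
Fix $(S,w)$ with $k:=|S|\ge N/2$. For $0\le t\le k$, define a distribution $\pi_t$ on $\Omega^N$ as follows. Choose a uniformly random $t$-subset of $S$. Draw $\xi_i$ from $\mu^1_{w_i}$ on this subset, from $\mu^0_{w_i}$ on the rest of $S$, and uniformly outside $S$. Let $P_\pm=\sum_t\nu_\pm(t)\pi_t$. Under $P_\pm$, the point $\iota(\xi)$ lies in $R_{S,w}$ with probability $\nu_\pm(0)$.

Run an $\alpha$-accurate mechanism on $n$ values drawn independently in this way. The estimate $\hat c(R_{S,w})/n$, clipped to $[0,1]$, has mean within $\alpha$ of $\nu_\pm(0)$. So the two transcripts, including the public coins, have total variation distance at least $2\alpha$.

\stitle{One report.}
For a function $\phi$ on $\Omega^N$, let $f(t)=\Ex_{\pi_t}\phi$, and let $\Delta$ be the forward difference operator. Then
\[
G^\phi_{S,w}(z)=\sum_{t=0}^k\binom ktz^t(1-z)^{k-t}f(t)=\sum_{j=0}^ka_jz^j,\qquad a_j=\binom kj\Delta^jf(0).
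\]
Newton's formula gives $f(t)=\sum_ja_j\binom tj/\binom kj$. Terms with $j<d$ have equal means under $\nu_+$ and $\nu_-$. For $t\le T$ we have $0\le\binom tj/\binom kj\le(T/k)^j\le(qr)^j$. Cauchy's formula for $a_j$ now yields
\begin{equation}\label{eq:cauchy}
|\Ex_{P_+}\phi-\Ex_{P_-}\phi|\le\sum_{j\ge d}(qr)^j|a_j|\le2q^d\int_0^{2\pi}|G^\phi_{S,w}(re^{\im\vartheta})|\,\frac{d\vartheta}{2\pi}.
\end{equation}

Fix the public coins and one owner's encoder $\cA$. Let $Q$ be the law of $\cA(\iota(\xi))$ for uniform $\xi$, and let $\phi_y(\xi)$ be the density of $\cA(\iota(\xi))$ with respect to $Q$ at $y$. For $Q$-almost every $y$, the function $\phi_y$ is admissible, and it does not depend on $(S,w)$. The distance between this owner's two report distributions is
\[
\mathrm{TV}_{S,w}=\tfrac12\int|\Ex_{P_+}\phi_y-\Ex_{P_-}\phi_y|\,dQ(y).
\]
By \eqref{eq:cauchy} and the hypothesis, $\Ex_{S,w}[\one{|S|\ge N/2}\mathrm{TV}_{S,w}]\le q^de^F$.

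Given the coins, the reports are independent, so total variation distance is subadditive over the owners. Since $\Pr[|S|\ge N/2]\ge1/2$, averaging over $(S,w)$ and the coins gives $\alpha\le nq^de^F$.
\eop

\subsection{Proof for Theorem~\ref{thm:noise}}\label{app:noise}

\stitle{Part (a).}
Put $\kappa_1=2^{10}r^2$ and $\kappa_2=2^{10}\Gamma r^2$. Since $\Gamma\ge1$, we have $\kappa_1+\kappa_2\le1/2$ and $r\le1/64$. For a complex function $u$, define
\[
\mathcal Q(u,\phi,\psi)=\Ex\,\frac{|u|^2}{\theta},\qquad\theta=\phi^{1-\kappa_1-\kappa_2}\psi^{\kappa_2}.
\]
Let $\mathsf M_i$ denote averaging over coordinate $i$. We claim that for every $u$, every $\Gamma$-balanced $\phi$ and every $3$-balanced $\psi$,
\begin{equation}\label{eq:step}
\tfrac12\mathcal Q(\mathsf M_iu,\mathsf M_i\phi,\mathsf M_i\psi)+\tfrac12\mathcal Q(\cN_{z,i}u,\phi,\psi)\le\mathcal Q(u,\phi,\psi).
\end{equation}

It suffices to prove this on a single edge in direction $i$. Rescaling $\phi$ or $\psi$ on the edge multiplies all three terms by the same factor. So we may write the values at its two ends as
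\[
\phi=1\pm c,\qquad\psi=1\pm c',\qquad\theta=\mu(1\pm\beta),\qquad u=a\pm b.
\]
Balance gives $1/(1-c^2)\le\Gamma$ and $|c'|\le1/2$. The log-ratio of the two values of $\theta$ is a convex combination of $0$ and the log-ratios for $\phi$ and $\psi$. Hence $|\beta|\le\max\{|c|,|c'|\}$.

We first show that
\begin{equation}\label{eq:gain}
\frac{16r^2\beta^2}{1-\beta^2}\le1-\mu.
\end{equation}
The weighted AM--GM inequality gives $\theta\le(1-2\kappa_1-2\kappa_2)\phi+2\kappa_1\sqrt\phi+2\kappa_2\sqrt{\phi\psi}$. Averaging over the edge,
\[
1-\mu\ge\kappa_1\Ex(\sqrt\phi-1)^2+\kappa_2\Ex(\sqrt\phi-\sqrt\psi)^2
\ge\frac{\kappa_1c^2+\kappa_2(c-c')^2}4=256r^2\big(c^2+\Gamma(c-c')^2\big).
\]
The second step uses $(\Ex|\phi-\psi|)^2\le4\Ex(\sqrt\phi-\sqrt\psi)^2$, which follows from Cauchy--Schwarz, and the same inequality with $1$ in place of $\psi$. If $|c|\le3/4$, then
\[
\frac{\beta^2}{1-\beta^2}\le\frac{16}7\max\{c^2,c'^2\}\le\frac{32}7\big(c^2+(c-c')^2\big).
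\]
If $|c|>3/4$, then $|c-c'|\ge1/4$ and $|\beta|\le|c|$, so $\beta^2/(1-\beta^2)\le\Gamma\le16\Gamma(c-c')^2$. In both cases \eqref{eq:gain} follows.

On the edge, the right side of \eqref{eq:step} equals
\[
Q(a,b)=\frac1{2\mu}\Big(\frac{|a+b|^2}{1+\beta}+\frac{|a-b|^2}{1-\beta}\Big)
=\frac1\mu\Big(|a|^2+\frac{|b-\beta a|^2}{1-\beta^2}\Big).
\]
The left side equals $\frac12|a|^2+\frac12Q(a,(1-2z)b)$. Using $|X+Y|^2\le\frac43|X|^2+4|Y|^2$ and $r\le1/64$,
\[
|(1-2z)b-\beta a|^2=|(1-2z)(b-\beta a)-2z\beta a|^2\le2|b-\beta a|^2+16r^2\beta^2|a|^2.
\]
So the left side is at most
\[
\frac{|a|^2}{2\mu}\Big(\mu+1+\frac{16r^2\beta^2}{1-\beta^2}\Big)+\frac{|b-\beta a|^2}{\mu(1-\beta^2)}.
\]
By \eqref{eq:gain}, this is at most $Q(a,b)$. This proves \eqref{eq:step}.

Averaging over a coordinate preserves balance. We may therefore start from $u=\phi$ and apply \eqref{eq:step} for $i=1,\dots,D$ in turn. This gives
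\[
\Ex_S\,\mathcal Q(\cN_z\phi_S,\phi_S,\psi_S)\le\mathcal Q(\phi,\phi,\psi)
=\Ex\big[\phi^{1+\kappa_1}(\phi/\psi)^{\kappa_2}\big]\le(\Ex\phi^2)^{\kappa_1}e^{\kappa_2K}.
\]
The last step uses $\phi/\psi\le e^K$ and Jensen's inequality for the probability density $\phi$. By H\"older's inequality, $\Ex[\phi_S^{1-\kappa_1-\kappa_2}\psi_S^{\kappa_2}]\le1$ for every $S$. Cauchy--Schwarz now gives
\[
\big(\Ex_{S,w}|(\cN_z\phi_S)(w)|\big)^2\le(\Ex\phi^2)^{\kappa_1}e^{\kappa_2K},
\]
which is (a).

\stitle{Part (b).}
Let $\phi'=\cN_r\phi$ and $\psi'=\cN_r\psi$. The operator $\cN_r$ is a convex combination of translations. So $\phi'$ and $\psi'$ satisfy the common hypotheses of the theorem, and $\Ex\phi'^2\le\Ex\phi^2$. In addition, $\phi'$ is $(1/r)$-balanced.

Let $z'=(z-r)/(1-2r)$. Then $(1-2z')(1-2r)=1-2z$, and hence $\cN_z\phi_S=\cN_{z'}\phi'_S$. Also $|z'|\le4r$. Applying (a) to $\phi',\psi'$ with radius $4r$ and $\Gamma=1/r$ proves (b).
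\eop

\subsection{Proof for Proposition~\ref{prop:binary}}\label{app:binary}

In either part, let $\Psi_0$ be the quantity inside $\Omega(\cdot)$. Then $\Psi_0\le\sqrt{DL}\le D$. Let $\delta>0$ be a small absolute constant. If $\delta\Psi_0^2<2L^2$, the claim follows from $\ln(n^*/\alpha)\ge L$. Otherwise use the binary gadget with
\[
T=\Big\lfloor\frac{\delta\Psi_0^2}L\Big\rfloor,\qquad r=\frac{6\delta\Psi_0^2}{DL}\le6\delta.
\]
Then $L\le T\le D/2$, $q\le1/3$ and $\sqrt{TL}\ge\sqrt{\delta/2}\,\Psi_0$. We show that Lemma~\ref{lem:red} applies with $F=O(\delta\Psi_0)$, where the implied constant does not depend on $\delta$. Let $\phi$ be admissible.

In part (a), Lemma~\ref{lem:info} gives $\ln\Ex\phi^2\le3I$. Let $\psi(x)=\min_{x'}\phi(x')e^{d_H(x,x')}$. Then $\psi$ is $e$-balanced and $e^{-K}\phi\le\psi\le\phi$. The definition of $\Psi_0$ gives $Ir^2\le36\delta^2\Psi_0$ and $Kr\le6\delta\Psi_0$. So Theorem~\ref{thm:noise}(b) gives $F=O(\delta\Psi_0)$.

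In part (b), $\phi$ is $e^\eps$-balanced. Also $\phi\le2^D$, so $\ln\Ex\phi^2\le D$. We have $e^\eps Dr^2=36\delta^2\Psi_0$, and in particular $e^\eps r^2\le36\delta^2$. Theorem~\ref{thm:noise}(a), with $\psi=1$ and $K=D$, gives $F=O(\delta^2\Psi_0)$.

In both parts, $\ln(n^*/\alpha)\ge\big(c_0\sqrt{\delta/2}-O(\delta)\big)\Psi_0$. This is $\Omega(\Psi_0)$ for small enough $\delta$.
\eop

\subsection{Proof for Proposition~\ref{prop:cyclic}}\label{app:cyclic}

\stitle{The gadget.}
Let $M$ be the largest even integer that is at most $\min\{m,\sqrt\eta\}$. Take $\Omega=\mathbb Z_M$, with representatives in $[M]$, and $N=\lfloor D/2\rfloor$. The map $\iota$ stores each $\xi_i$ in two coordinates, as $(\xi_i,\xi_i+M/2)$, and sets any leftover coordinate to $1$.

Let $H=\sum_{j=1}^{M/2}1/(2j-1)\ge\frac12\ln M$. For $1\le j\le M/2$, let $\mu_w^0$ give mass $1/((2j-1)H)$ to $w+j-1$, and let $\mu_w^1$ give the same mass to $w-j$. Their supports are complementary arcs of $M/2$ points. Such an arc wraps around in at most one of the two coordinates, so it is an interval in the other. Thus the required ranges exist.

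\stitle{Growth.}
The measures $\mu_w^0$ and $\mu_w^1$ are translates of $\mu_0^0$ and $\mu_0^1$. Let $\gamma^0(k)$ and $\gamma^1(k)$ be the means of $e^{2\pi\im k\xi/M}$ under the latter two. The classical bound $|\sum_{j\le t}\sin(j\vartheta)/j|\le2$ shows that the same sum over odd $j$ is at most $3$ in absolute value. Therefore
\[
|\gamma^0(k)-\gamma^1(k)|=\frac2H\Big|\sum_{j=1}^{M/2}\frac{\sin((2j-1)\pi k/M)}{2j-1}\Big|\le\frac{12}{\ln M}.
\]
Let $r=(\ln M)/30$ and $|z|=r$. The multiplier $\gamma=(1-z)\gamma^0+z\gamma^1$ satisfies $\gamma(0)=1$ and $|\gamma(k)|\le1.4<\sqrt2$. A character $k\in\mathbb Z_M^N$ survives averaging outside $S$ exactly when its support lies in $S$. By Parseval's identity,
\[
\Ex_{S,w}|G^\phi_{S,w}(z)|^2=\sum_{k\in\mathbb Z_M^N}|\hat\phi(k)|^2\prod_{i:\,k_i\ne0}\frac{|\gamma(k_i)|^2}2\le\Ex\phi^2.
\]

We have $E_{\Lp p}(\iota(\xi),\iota(\xi'))\le2M\eps\,d_H(\xi,\xi')^{1/p}$. By \eqref{eq:tangent} and Lemma~\ref{lem:info}, every admissible $\phi$ satisfies
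\[
\ln\Ex\phi^2\le3(2M)^{\frac{2p}{2p-1}}I\le12M^2I\le12\sqrt{DL}.
\]
So Lemma~\ref{lem:red} applies with $F=6\sqrt{DL}$, $T=\lfloor D/4\rfloor\ge D/8$ and $q\le30/\ln M$. It gives
\[
\ln\frac{n^*}\alpha\ge\sqrt{DL}\,\Big(\frac{c_0}8\ln\frac{\ln M}{30}-6\Big).
\]
Since $M\ge\frac12\sqrt{\min\{m,\eta\}}$, the claim follows.
\eop

\subsection{Proof for Theorem~\ref{thm:concave}}\label{app:concave}

The function $h$ is continuous and nondecreasing, and $h(t)/t$ is nonincreasing. So $h(t)/t^2$ decreases strictly from $\infty$ to $0$, and it equals $1/D$ at a unique point $t_0$. Then $I=h(t_0)$ and $t_0=\sqrt{ID}$. The two monotonicity properties give
\begin{equation}\label{eq:sandwich}
\min\{I,\,t\sqrt{I/D}\}\le h(t)\le\max\{I,\,t\sqrt{I/D}\}.
\end{equation}
Also $h(t)\le t$ for $t\ge1$, which implies $I\le D$.

For the lower bound, apply Proposition~\ref{prop:binary}(a) with $K=0$. The term $\ln(1+1/h(1))$ follows from the two-dataset argument at the end of Section~\ref{sec:lower}.

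For the upper bound, follow Appendix~\ref{app:weak} with $J=1$, $\eps=h(1)$ and $\eta=\sqrt{DL}/I$. The choice $j_0=1$ and $B=\sqrt{DL}/4$ gives the bound with $\sqrt{DL}$. This suffices when $\eta$ is at least a positive constant. For smaller $\eta$, take $j_0=0$ and $B=\delta I$ with $\delta=(4\pi)^{-2}$, so that $\Lambda\le2B$. By \eqref{eq:clip} and \eqref{eq:sandwich}, values at Hamming distance $t\ge1$ satisfy
\[
|\ln\Phi_x-\ln\Phi_{x'}|\le\min\big\{2\pi t\sqrt{\delta I/D},\ 4\delta I\big\}\le h(t)/2.
\]
Conditions (ii) and (iii) are unchanged, and Lemma~\ref{lem:env} gives the bound with $(D^2L^2/I)^{1/3}$.
\eop

\end{document}
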